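# Learning Monotone DNF from a Nearly Silent Teacher: How Few and How Small Can the DNF Hypotheses Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Eiron (2002) showed that Monotone DNF is learnable in polynomial time from equivalence queries and a membership oracle that answers only on a random, polynomially small fraction of the points. With $N$ variables, $N$ terms and answer probability $N^{-c}$, their bounds on the number of equivalence queries and on the size of a hypothesis are both $O(N^{2c+4})$. We determine, up to additive constants in the exponents, how far these two quantities can be reduced when hypotheses are DNF or CNF formulas.

If $\sigma(\eta+2)<c\ln 2$, then $N^\eta$ equivalence queries of size $N^\sigma$ do not suffice, even for a randomized learner with unlimited time and unlimited membership queries. If $\sigma>4$, $\eta>7$ and $(\sigma-4)(\eta-7)>(c+3)\ln 2$, they suffice for a deterministic algorithm that runs in polynomial time for fixed $c,\sigma,\eta$. The best exponent that bounds both quantities is therefore

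$$\sqrt{c\ln 2}+O(1).$$

## 1. Introduction

With a perfect membership oracle, a Monotone DNF formula of $t$ terms can be learned from $t+1$ equivalence queries, none having more than $t$ terms (Angluin 1988). The incomplete membership oracle of Angluin and Slonim (1994) knows the label of each point only with some probability $q$, and asking again does not help. Bshouty and Eiron (2002) proved that learning remains possible in time polynomial in $t$, $1/q$ and the number of variables $n$. Their algorithm passes the cost of the missing answers on to the equivalence oracle: its bounds allow about $(tn/q)^2$ hypotheses of about $(tn/q)^2$ terms each.

Is this necessary? If omissions were drawn afresh on each call, the learner could repeat its membership queries, and the equivalence oracle would notice no change. One might hope for the same under persistent omissions, by querying many different points instead of one point many times. The optimality argument of Bshouty and Eiron does not exclude this. It says only that a learner making far fewer than $1/q$ membership queries sees no answers.

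We show that this hope fails for DNF and CNF hypotheses, and we find by how much. For $n=t=N$ and $q=N^{-c}$, the number $E$ of equivalence queries and their size $S$ obey the tradeoff

$$\log_N E\cdot\log_N S\approx c\ln 2 .$$

The lower bound holds even if the learner is handed every label that the membership oracle knows. A polynomial-time algorithm attains it up to factors $N^{O(1)}$ in $E$ and $S$, with exponents independent of $c$. Thus the exponent $2c+4$ can be lowered to $\sqrt{c\ln 2}+O(1)$ and no further. Our algorithm pays for this saving with larger polynomial bounds on time and membership queries.

The lower bound hides a random formula in a subcube on which the teacher is silent. Most of our work goes into showing that this example is the worst one, including the constant $\ln 2$. This requires a sharp form of a recent theorem on disjoint pairs of sets, and a way to reduce an arbitrary target to ground sets of size about $\log(1/q)$.

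Section 2 gives definitions and earlier work, and Section 3 states the results. Section 4 proves the lower bound. Section 5 proves the lemma on disjoint pairs, which Section 6 uses in the algorithm. Section 7 lists open problems.

## 2. Preliminaries

We write $\log$ for the logarithm to base 2. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

### 2.1 Exact Learning

The learner must identify a target $f:\{0,1\}^n\to\{0,1\}$. An equivalence query (EQ) submits a hypothesis $H$. The reply is YES if $H\equiv f$, and otherwise an arbitrary point on which $H$ and $f$ differ. This counterexample is *positive* or *negative* according to its value under $f$. The learner succeeds when it receives YES.

The *size* of a DNF formula is its number of terms, and that of a CNF formula is its number of clauses. Hypotheses may contain negated variables. Any bound that ignores running time must restrict the hypotheses, since the halving algorithm needs only $O(tn)$ unrestricted EQs.

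### 2.2 Incomplete Membership Queries

A set $A\subseteq\{0,1\}^n$ is drawn once, by including each point independently with probability $q$. A membership query (MQ) at $x$ returns $f(x)$ if $x\in A$, and "I don't know" otherwise. In the notation of Bshouty and Eiron, $q=1-p$.

An *$(E,S)$-learner* for the parameters $n,t,q$ is a possibly randomized algorithm that asks at most $E$ EQs, each a DNF or CNF formula of size at most $S$. It must succeed with probability at least $1/2$, for every Monotone DNF target with at most $t$ terms and every equivalence oracle. Its running time and its number of MQs are not restricted.

### 2.3 Monotone DNF

We identify a point with the subset of $[n]$ on which it equals 1. The conjunction of the variables in $x$ is denoted $T(x)$, so $T(x)$ accepts exactly the supersets of $x$. A Monotone DNF formula is a disjunction $T(M_1)\vee\dots\vee T(M_t)$. After redundant terms are removed, the sets $M_i$ are its *minterms*.

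### 2.4 Previous Results

Angluin and Slonim (1994) learned Monotone DNF for constant $q$. Simon (2004) gave an algorithm as efficient as the classical one when $q$ is a sufficiently large constant. Simon (2004) and Feldman and Shah (2009) separated incomplete from perfect membership oracles using specially constructed classes. For polynomially small $q$, the best published bounds for Monotone DNF that we know of are those of Bshouty and Eiron (2002).

For EQs alone, Angluin (1990) introduced the method of approximate fingerprints. Hellerstein et al. (2012) sharpened it into a tradeoff for polynomial-size DNF: for $17\le k\le\sqrt{n/(2\log n)}$, DNF hypotheses of size $2^{n/k}$ force $n^k$ queries. They also gave a computationally inefficient learner that asks $n^{k+O(1)}$ queries of size $2^{O(n/k)}$. Section 4 adapts their lower bound argument to a hidden subcube, where the number of terms is exponential in the dimension.

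Hunter et al. (2024, Theorem 1.10), settling a conjecture of Singer and Sudan, proved the following. Suppose that at least a $\delta$ fraction of the pairs from two families of subsets of $[d]$ are disjoint, where $\delta<1-1/d$. Then there are two subfamilies with all cross pairs disjoint whose relative sizes have product $2^{-O(\sqrt{d\log(1/\delta)})}$. Section 5 uses a different argument to obtain the optimal constant in this exponent when $1\le\ln(1/\delta)=o(d)$, with separate control of the two sides.

## 3. Statement of Main Results

**Theorem 1** *Let $d=\min\{n,\lfloor\log(1/q)\rfloor-3\}$, and assume $d,E,S\ge1$. Put $r=\lfloor\log S\rfloor+1$ and $w=\lceil\log(8tE)\rceil$. If an $(E,S)$-learner exists for $n,t,q$, then*

$$r\,(w+\ln t)\ \ge\ d\,\ln(t/w). \tag{1}$$

*In particular, let $n=t=N$ and $q=N^{-c}$. If $c,\sigma,\eta$ are positive constants with $\sigma(\eta+2)<c\ln2$, then no $(N^\eta,N^\sigma)$-learner exists for large $N$.*

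When $n=t=N$ and $q=N^{-\omega(1)}$, inequality (1) rules out polynomial $E$ and $S$. So for DNF and CNF hypotheses, the range of $q$ treated by Bshouty and Eiron cannot be extended even if MQs are free.

**Theorem 2** *Fix $c>0$, $\sigma>4$ and $\eta>7$ with $(\sigma-4)(\eta-7)>(c+3)\ln2$. There is a deterministic algorithm with the following property for all large $N$, all $n\le N$ and all $q\ge N^{-c}$. With probability at least $1-2^{-N}$ over $A$, the algorithm, given $N$, learns every Monotone DNF formula with at most $N$ terms, under every choice of counterexamples. It asks at most $N^\eta$ EQs, each a Monotone DNF formula of size at most $N^\sigma$. Its running time and number of MQs are bounded by a polynomial in $N$ whose degree depends on $c,\sigma,\eta$.*

In Theorem 2 the target and the counterexamples may be chosen with full knowledge of $A$. The teacher used for Theorem 1 needs no such knowledge.

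**Corollary 3** *Let $n=t=N$ and $q=N^{-c}$, with $c>0$ fixed.*

1. *The infimum $\gamma(c)$ of the numbers $\gamma$ for which $(N^\gamma,N^\gamma)$-learners exist for all large $N$ satisfies*
$$\sqrt{c\ln2}-1\ \le\ \gamma(c)\ \le\ \sqrt{c\ln2}+8 .$$
2. *If $\sigma,\eta>0$ and $(N^\eta,N^\sigma)$-learners exist for all large $N$, then there is a polynomial-time $(N^{\eta+10},N^{\sigma+5})$-learner for all large $N$.*

**Proof** Put $s=\sqrt{c\ln2}$. Theorem 1 requires $(\gamma+1)^2>\gamma(\gamma+2)\ge s^2$. Theorem 2 applies with both exponents equal to $s+8$, since $(s+4)(s+1)>s^2+3\ln2$. For the second part, $\sigma(\eta+2)\ge s^2$ implies $(\sigma+1)(\eta+3)>s^2+3\ln2$. ∎

## 4. A Lower Bound on the Number and Size of Hypotheses

Call a point of $\{0,1\}^d$ *low* if it has at most $d/2$ ones, and *high* if it has at most $r$ zeros.

**Lemma 4** *Every DNF or CNF formula on $d$ variables of size less than $2^r$ accepts a low point or rejects a high point.*

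**Proof** Suppose a DNF formula accepts no low point. Then each of its satisfiable terms has more than $d/2$ unnegated variables. Draw $r$ coordinates uniformly with replacement, set them to 0, and set the others to 1. This high point satisfies any given term with probability at most $2^{-r}$, so it is rejected with positive probability.

Suppose a CNF formula rejects no high point. Then each of its clauses that is not a tautology has more than $r$ unnegated variables, and rejects at most a $2^{-r-1}$ fraction of the cube. The formula thus accepts more than half of the cube. At least half of the cube is low, so some low point is accepted. ∎

**Proof of Theorem 1** Assume that (1) fails. Then $t>w$, $r<d$ and $rw<(d-r)\ln(t/w)$. Since $\ln(1-r/d)\ge-r/(d-r)$, we obtain

$$t\,(1-r/d)^w>w. \tag{2}$$

Let $D$ be the subcube in which coordinates $d+1,\dots,n$ equal 1, identified with $\{0,1\}^d$. The target $f$ has $t$ independent random terms. Each consists of the variables $d+1,\dots,n$ together with $w$ variables drawn from $[d]$ uniformly with replacement. Thus $f$ vanishes outside $D$.

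For a fixed low point $x\in D$,
$$\Pr[f(x)=1]\le t2^{-w}\le \frac1{8E}.$$
For a fixed high point $x\in D$, inequality (2) gives
$$\Pr[f(x)=0]\le \exp\big(-t(1-r/d)^w\big)\le e^{-w}\le\frac1{8E}.$$

For each hypothesis $H$ of size at most $S$, apply Lemma 4 to its restriction to $D$. Fix a point $x_H\in D$ that is low and accepted, or high and rejected. This point fails to be a counterexample with probability at most $1/(8E)$ over $f$. Our equivalence oracle returns $x_H$ whenever it is a counterexample. Otherwise it returns the lexicographically first counterexample, or YES if there is none.

Now consider an imaginary run of the learner, with the same coins and the same $A$. In this run, MQs in $A\setminus D$ are answered 0, all other MQs are unanswered, and each hypothesis $H$ receives $x_H$. We stop the run if it is about to exceed its limits on EQs.

The imaginary run is independent of $f$. So with probability at least $7/8$, all the points $x_H$ returned in it are true counterexamples. Also, $\Pr[A\cap D\ne\emptyset]\le q2^d\le1/8$. With probability at least $3/4$, therefore, the real run coincides with the imaginary one and never receives YES. For some fixed target the learner then succeeds with probability at most $1/4$, a contradiction. This proves (1).

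For the last assertion, substitute the parameters into (1), divide by $\log^2N$ and let $N\to\infty$. The result is $\sigma(\eta+1+\ln2)\ge c\ln2$. ∎

## 5. Separating Random Sets that Are Often Disjoint

We will use the inequality that governs the optimal density of a Bloom filter (Bloom 1970):

$$\ln\alpha\cdot\ln(1-\alpha)\le(\ln2)^2\qquad(0<\alpha<1). \tag{3}$$

To verify it, note that the left side is symmetric about $1/2$, and that its derivative has the sign of $(1-\alpha)\ln(1-\alpha)-\alpha\ln\alpha$. This function is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there.

**Lemma 5** *Let $\mu,\nu$ be distributions on subsets of $[d]$ such that independent samples from them are disjoint with probability at least $e^{-\ell}$. Let $0<\varepsilon\le1/2$, $\Delta=140\,\varepsilon^{-3}\ln(2d)$ and $\beta\ge\Delta$. Put*

$$a=(1+\varepsilon)(\ln2)^2\,\frac{d\ell}{\beta}+\ell+\Delta,\qquad b=(1+\varepsilon)\beta+\ell+\Delta .$$

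*Then some $v\subseteq[d]$ satisfies $\mu\{X:X\subseteq v\}\ge e^{-a}$ and $\nu\{Y:Y\cap v=\emptyset\}\ge e^{-b}$.*

We build $v$ at random, one coordinate at a time, so that it separates a hidden disjoint pair $(X,Y)$. The cost of each coordinate is charged to the drop in the mutual information between $X$ and $Y$. This use of a potential is in the spirit of correlation rounding (Raghavendra and Tan 2012). We also reveal a few elements of $Y$, which keeps the cost on the $Y$ side from greatly exceeding its budget $\beta$.

**Proof** Let $(X,Y)$ have the law $\mu\times\nu$ conditioned on $X\cap Y=\emptyset$. Each pair has probability at most $e^\ell\mu(X)\nu(Y)$. The relative entropy of this law with respect to $\mu\times\nu$ is thus at most $\ell$, and hence $I(X;Y)\le\ell$.

We generate a string $s\in\{1,0,*\}^d$ from left to right. Given the prefix $s_{<i}$, define

$$\xi_i=\Pr[i\in X\mid s_{<i}],\qquad \zeta_i=\Pr[i\in Y\mid s_{<i}],$$
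$$\theta_i=\min\Big\{\frac{\beta}{d\zeta_i},\ \ln(2d)\Big\},\qquad \alpha_i=1-e^{-\theta_i}.$$

If $\zeta_i=0$, or if the prefix has probability zero, take $\theta_i=\ln(2d)$. Let $\kappa=64/(\varepsilon^3\beta)$, so that $\kappa\theta_i\le1$. Draw $s_i$ with fresh randomness as follows.

- If $i\in X$, then $s_i=1$.
- If $i\in Y$, then $s_i=*$ with probability $\kappa\theta_i$, and $s_i=0$ otherwise.
- If $i\notin X\cup Y$, then $s_i=1$ with probability $\alpha_i$, and $s_i=0$ otherwise.

The set $v(s)=\{i:s_i=1\}$ contains $X$ and avoids $Y$. Define the costs

$$C_X=\sum_{i\in X}\ln\frac1{\alpha_i},\qquad C_Y=\sum_{i\in Y}\theta_i .$$

*Step 1: $\sum_i\mathbb E[\xi_i\zeta_i]\le\ell$.* Condition on a value of $s_{<i}$, and let $X_i,Y_i$ be the indicators of $i\in X$ and $i\in Y$. The symbol $s_i$ depends on $(X,Y)$ only through $(X_i,Y_i)$. By the chain rule and data processing,

$$\begin{aligned}
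I(X;Y)-I(X;Y\mid s_i)&=I(X;s_i)+I(Y;s_i)-I(X,Y;s_i)\\
&\ge I(X_i;s_i)+I(Y_i;s_i)-I(X_i,Y_i;s_i)\\
&=I(X_i;Y_i)-I(X_i;Y_i\mid s_i).
\end{aligned}$$

The last term is zero, because $s_i=1$ forces $Y_i=0$, while $s_i\neq1$ forces $X_i=0$. The pair $(X_i,Y_i)$ never equals $(1,1)$, an outcome of probability $\xi_i\zeta_i$ under the product of its marginals. Hence $I(X_i;Y_i)\ge-\ln(1-\xi_i\zeta_i)\ge\xi_i\zeta_i$. Average over $s_{<i}$ and sum over $i$. The left sides telescope to at most $I(X;Y)\le\ell$.

*Step 2: the cost $C_X$.* If $\theta_i=\beta/(d\zeta_i)$, then (3) gives $\ln(1/\alpha_i)\le(\ln2)^2d\zeta_i/\beta$. If $\theta_i=\ln(2d)$, then $\ln(1/\alpha_i)\le1/d$. By Step 1,

$$\mathbb E\,C_X=\sum_i\mathbb E\Big[\xi_i\ln\frac1{\alpha_i}\Big]\le\Lambda,\qquad\text{where }\Lambda=(\ln2)^2\frac{d\ell}\beta+1 .$$

By Markov's inequality, $C_X\le(1+\varepsilon)\Lambda$ with probability at least $\varepsilon/2$.

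*Step 3: the cost $C_Y$.* Let $J$ be the number of stars in $s$, and let $Z=\sum_i\theta_i\zeta_i$. Always $Z\le\beta$.

Given $s_{<i}$, a star appears at position $i$ with probability $\kappa\theta_i\zeta_i$. Given $X$ and $Y$ as well, it appears with probability $\kappa\theta_iY_i$. So $J-\kappa Z$ and $J-\kappa C_Y$ are both sums of martingale differences, for these two filtrations respectively. Each has second moment at most $\mathbb EJ\le\kappa\beta=64/\varepsilon^3$.

By Chebyshev's inequality, each exceeds $\varepsilon\kappa\beta/2$ in absolute value with probability at most $\varepsilon/16$. When neither does, $C_Y\le(1+\varepsilon)\beta$ and $J\le128/\varepsilon^3$. Together with Step 2, this shows that the event

$$\mathcal G=\big\{C_X\le(1+\varepsilon)\Lambda,\ \ C_Y\le(1+\varepsilon)\beta,\ \ J\le128/\varepsilon^3\big\}$$

has probability at least $3\varepsilon/8$.

*Step 4: from costs to measures.* Write $\mu_s=\mu\{X':X'\subseteq v(s)\}$ and $\nu_s=\nu\{Y':Y'\cap v(s)=\emptyset\}$. Since $\theta_i$ is a function of the prefix alone, the rules above define a distribution $P(\cdot\mid X,Y)$ on strings for every disjoint pair.

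If $P(s\mid X,Y)>0$, then $X\subseteq v(s)$ and $P(s\mid X,Y)=e^{C_X}P(s\mid\emptyset,Y)$. Summing over $X$ first gives

$$\Pr[\mathcal G,\ \mu_s<e^{-a}]\le e^{\ell+(1+\varepsilon)\Lambda}\sum_Y\nu(Y)\sum_{s:\,\mu_s<e^{-a}}P(s\mid\emptyset,Y)\,\mu_s\le e^{1+\varepsilon-\Delta}\le\frac\varepsilon8 .$$

For the other side, define $R(s\mid X)$ as a product of $d$ factors. For $i\in X$, the factor is 1 if $s_i=1$, and 0 otherwise. For $i\notin X$, it is $\alpha_i$ if $s_i=1$, and $1-\alpha_i$ otherwise. If $P(s\mid X,Y)>0$, then $Y\cap v(s)=\emptyset$ and $P(s\mid X,Y)\le e^{C_Y}R(s\mid X)$.

Fix the set of starred positions. Summing out the coordinates from last to first shows that $R(s\mid X)$ has total at most 1 over the strings with exactly these stars. On $\mathcal G$ there are at most $(d+1)^{128/\varepsilon^3}$ possible sets of stars. Summing over $Y$ first therefore gives

$$\Pr[\mathcal G,\ \nu_s<e^{-b}]\le e^{\ell+(1+\varepsilon)\beta-b}\,(d+1)^{128/\varepsilon^3}\le(2d)^{-12/\varepsilon^3}\le\frac\varepsilon8 .$$

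Since $\Pr[\mathcal G]\ge3\varepsilon/8$, some $s$ has both $\mu_s\ge e^{-a}$ and $\nu_s\ge e^{-b}$. ∎

For $1\le\ell=o(d)$, take $\beta=(\ln2)\sqrt{d\ell}$ and let $\varepsilon$ tend to zero slowly. The product of the two measures is then at least $4^{-(1+o(1))\sqrt{d\ell}}$. The base 4 is optimal. Indeed, two uniform $r$-subsets with $r=o(d)$ are disjoint with probability $e^{-(1+o(1))r^2/d}$, while a set $v$ of density $\alpha$ gives a product of at most $\alpha^r(1-\alpha)^r\le4^{-r}$.

## 6. An Algorithm that Meets the Lower Bound

We begin with an informal description; the algorithm appears in Figure 1. It keeps a list $B$ of positive points, called *anchors*, and works in *epochs*. Within an epoch it collects positive counterexamples and intersects each anchor with every $K$-tuple of them, where Bshouty and Eiron intersect pairs of points. It asks MQs between the anchor and each intersection. A positive answer lowers the anchor and ends the epoch. The list $B$ is refined much as in the Horn clause algorithm of Angluin et al. (1992).

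While no anchor can be lowered, the intersections that matter stay within distance about $\log(1/q)$ of their anchor. The algorithm uses the nearby intersections as features for Winnow (Littlestone 1988). Winnow's own hypothesis may have too many terms, so the algorithm covers its positive region by a few terms that each carry noticeable weight. Lemma 5 supplies these terms.

**Parameters.** By the hypothesis of Theorem 2, we can fix rational constants $k>0$ and $0<\varepsilon\le1/2$ with

$$7+k+\varepsilon(k+4)<\eta,\qquad 4+3\varepsilon+(1+\varepsilon)^2\,\frac{(c+3)\ln2}{k}<\sigma. \tag{4}$$

Fix an integer $K\ge2$ with $(c+3)\log(2eK)<\varepsilon K$. Put

$$m=\lceil N^{1+\varepsilon}\rceil,\qquad d=\lceil(c+3)\log N\rceil,\qquad \ell=\ln(m+1),\qquad \beta=k\ln N .$$

Let $\Delta,a,b$ be as in Lemma 5. Here $\Delta=O(\log\log N)$, so $\beta\ge\Delta$ for large $N$. Let $\lambda$ be a power of two between $e^{-b}/4$ and $e^{-b}$.

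**Notation.** For a point $u$ and a list $L$ of points, let

$$U(u,L)=\{\,u\setminus(x_1\cap\dots\cap x_K)\ :\ x_1,\dots,x_K\in L\,\}.$$

Repetitions are allowed, so these are the unions of between 1 and $K$ of the sets $u\setminus x$ with $x\in L$. Let $z^{(d)}$ consist of the $d$ smallest elements of $z$, or all of $z$ if $|z|<d$. Define

$$Q(u,L)=\{\,u\setminus y\ :\ \emptyset\ne y\subseteq z^{(d)},\ z\in U(u,L)\,\}.$$

Each anchor $u$ has a *pool* of weighted subsets of $u$. Let $W_u(y)$ be the total weight of the pool members that contain $y$. Call $y$ *heavy* for $u$ if $W_u(y)\ge1$, and *plausible* for $u$ if $W_u(y)\ge\lambda$.

---

**Algorithm LearnWithSmallHypotheses**

1. Let $B$ be the empty list.
2. Start an epoch: make $L$ and all pools empty.
3. For each anchor $u$, build a family $V_u$ of plausible sets such that every heavy set is contained in one of them. Do this greedily, each time adding a plausible set that contains the most uncovered heavy sets.
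4. Ask the EQ $H=\bigvee_{u\in B}\bigvee_{v\in V_u}T(u\setminus v)$. On YES, halt. Otherwise let $x$ be the counterexample.
5. If $H(x)=1$, then for each anchor $u$, set to zero the weight of every pool member containing $u\setminus x$. Go to Step 3.
6. If $H(x)=0$:
   - (a) For each anchor $u$, double the weight of every pool member containing $u\setminus x$.
   - (b) Append $x$ to $L$. For each anchor $u$, add to its pool, with weight $m^{-K}$, every $z\in U(u,L)$ with $|z|<d$ that is not yet there.
   - (c) For each anchor $u$, ask MQs at all points of $Q(u,L)$. As soon as a point $u'$ is answered 1, replace $u$ by $u'$ and go to Step 2.
   - (d) If $|L|=m$, append all of $L$ to $B$ and go to Step 2. Otherwise go to Step 3.

*Figure 1: The algorithm for Theorem 2.*

---

Call $A$ *good* if it meets every set $Q(u,L)$ with $|L|\le m$ and $|Q(u,L)|\ge2^d-1$. Here $u$ and $L$ range over all points and lists, so goodness does not depend on the target or on the run.

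**Lemma 6** *For large $N$, the set $A$ is good with probability at least $1-2^{-N}$.*

**Proof** Padding $L$ with repetitions shows that there are at most $2^{n(m+1)}$ sets to consider. Each is missed with probability at most $e^{-q(2^d-1)}\le e^{1-N^3}$. As $n(m+1)=O(N^{5/2})$, a union bound proves the claim. ∎

From now on, $A$ is good and $N$ is large.

**Lemma 7** *During an epoch, the total weight ever added to one pool is at most $m+1$. An epoch has at most $m+1+|B|(m+1)/\lambda$ EQs.*

**Proof** The term $T(u\setminus v)$ accepts $x$ exactly when $u\setminus x\subseteq v$. So a positive counterexample $x$ has $W_u(u\setminus x)<1$ for every anchor $u$, and Step 6a adds less than 1 to each pool. There are at most $m$ positive counterexamples in an epoch. Over the epoch, Step 6b adds at most $m^K$ sets to a pool, of total weight at most 1.

A negative counterexample $x$ has $u\setminus x\subseteq v$ for some anchor $u$ and some plausible $v$. Step 5 then removes weight $W_u(u\setminus x)\ge W_u(v)\ge\lambda$ from that pool. This can happen at most $(m+1)/\lambda$ times for each anchor. ∎

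**Lemma 8** *Step 3 always succeeds, and $|V_u|=O(me^a\log N)$. It takes time polynomial in $N$ for each anchor.*

**Proof** Every heavy or plausible set is a subset of a pool member. There are at most $m^K2^d=N^{O(1)}$ such subsets, so they can be listed and weighed in polynomial time.

Let $\mathcal F\neq\emptyset$ be the family of heavy sets not yet covered. Draw a pool member $z$ with probability proportional to its weight. The total weight lies between 1 and $m+1$, so each member of $\mathcal F$ is contained in $z$ with probability at least $1/(m+1)=e^{-\ell}$. By averaging, some pool member $z_0$ contains at least a $1/(m+1)$ fraction of $\mathcal F$.

Let $\mu$ be uniform on the members of $\mathcal F$ contained in $z_0$, and let $\nu$ be the law of $z_0\setminus z$. Independent samples from $\mu$ and $\nu$ are disjoint with probability at least $e^{-\ell}$. Since $|z_0|<d$, Lemma 5 applies after padding the ground set with unused elements. It yields $v\subseteq z_0$ that contains at least an $e^{-a}/(m+1)$ fraction of $\mathcal F$ and satisfies $\Pr[v\subseteq z]\ge e^{-b}$.

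Then $W_u(v)\ge e^{-b}\ge\lambda$, so $v$ is plausible. The greedy choice covers at least as many sets as $v$ does. The procedure therefore stops after at most $1+(m+1)e^a\ln(m^K2^d)$ choices. ∎

Call an epoch *full* if it ends in Step 6d. The next lemma shows that such an epoch cannot be spent entirely on terms that already have an anchor. The removal of large sets in its proof follows an idea used for cover-free families by Ruszinkó (1994).

**Lemma 9** *Let $M$ be a minterm of $f$ that is contained in an anchor $u$ at the start of a full epoch. Then fewer than $m/N$ of the positive counterexamples of that epoch contain $M$.*

**Proof** Let $L'=(x_1,x_2,\dots)$ list these counterexamples in order of arrival, and put $y_j=u\setminus x_j$. Each $y_j$ avoids $M$, and hence so does every $z\in U(u,L')$.

Every point of $Q(u,L')$ therefore contains $M$ and is positive. All these points were queried, and none was answered, because the epoch did not end in Step 6c. Since $A$ is good, $|Q(u,L')|<2^d-1$. A set $z$ with $|z|\ge d$ would by itself contribute $2^d-1$ points to $Q(u,L')$, and each nonempty $z$ with $|z|<d$ contributes $u\setminus z$. It follows that

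$$|z|<d\ \text{ for all } z\in U(u,L'),\qquad |U(u,L')|<2^d. \tag{5}$$

Let $z$ be a union of between 1 and $K$ of the $y_j$. By (5), it is in the pool once the last of these has been processed. Its weight is never set to zero, since $u\setminus x\subseteq z$ implies $M\subseteq x$. Each later $y_j\subseteq z$ finds this weight below 1 and doubles it. Writing $h=\lceil K\log m\rceil$, we conclude:

(∗) A union of at most $K$ of the $y_j$ contains at most $h$ members of the sequence that arrive after all the sets forming it.

Scan the sequence while maintaining a set $G$, initially empty. Call $j$ a *break* if $|y_j\setminus G|\ge d/K$, and in that case replace $G$ by $G\cup y_j$. There are at most $K-1$ breaks, since $K$ of them would give a union of size at least $d$, contrary to (5). The other indices form at most $K$ runs, and $G$ is constant on each run.

Fix a run, and suppose that $y_j\setminus G$ takes $F$ different values on it. Each value has size less than $d/K$. The union of any ordered $K$-tuple of values has the form $z\setminus G$ with $z\in U(u,L')$. By (5), there are fewer than $2^d$ such unions, and each has at most $\sum_{i\le d/K}\binom di\le(eK)^{d/K}$ subsets of size at most $d/K$. Counting the tuples according to their union gives

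$$F^K\le2^d(eK)^d,\qquad\text{that is,}\qquad F\le(2eK)^{d/K}.$$

If a value first occurs in the run at index $j$, then all later sets of the run with that value lie in $G\cup y_j$. This is a union of at most $K$ members of the sequence, the last being $y_j$. By (∗), each value occurs at most $h+1$ times in the run. Altogether,

$$|L'|\le K+K(h+1)(2eK)^{d/K}=O\big(N^{(c+3)\log(2eK)/K}\log N\big).$$

By the choice of $K$, this is less than $N^\varepsilon\le m/N$ for large $N$. ∎

**Lemma 10** *There are at most $Nm$ anchors and at most $N^2m+N+1$ epochs.*

**Proof** The target has at most $N$ minterms. By Lemma 9, each full epoch has a positive counterexample that shares no minterm with any anchor then present. Choose one from each full epoch, and mark the entry of $B$ that it becomes.

Lowering an anchor keeps it positive and can only shrink the set of minterms that it contains. Thus the marked entries always contain nonempty, pairwise disjoint sets of minterms. So there are at most $N$ full epochs, and $|B|\le Nm$.

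Every other epoch, except the last, ends by replacing an anchor with a proper subset. This happens at most $n\le N$ times for each entry of $B$. ∎

**Proof of Theorem 2** By Lemma 6 we may assume that $A$ is good. Our parameters give

$$\frac1\lambda=N^{(1+\varepsilon)(k+1)+o(1)},\qquad e^a=N^{1+\varepsilon+(1+\varepsilon)^2(c+3)(\ln2)/k+o(1)}.$$

By Lemmas 7 and 10, the algorithm receives YES after at most

$$O(N^3m^3/\lambda)=N^{7+k+\varepsilon(k+4)+o(1)}$$

EQs. By Lemmas 8 and 10, each hypothesis has at most

$$O(Nm^2e^a\log N)=N^{4+3\varepsilon+(1+\varepsilon)^2(c+3)(\ln2)/k+o(1)}$$

terms. By (4), these bounds are below $N^\eta$ and $N^\sigma$ for large $N$. The work between consecutive EQs, including the MQs, is polynomial in $N$ and $m^K2^d$, and hence in $N$. ∎

## 7. Conclusion

For DNF and CNF hypotheses, persistent omissions impose a cost on the equivalence oracle that no number of membership queries can remove. With $N$ terms, $N$ variables and answer probability $N^{-c}$, the best common bound on the number and size of the hypotheses is $N^{\sqrt{c\ln2}+O(1)}$. We leave two questions open.

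1. What are the exact exponents? The additive constants in Theorems 1 and 2 matter for small $c$, and we have not tried to optimize them.

2. Can the same tradeoff be reached with $\mathrm{poly}(N)/q$ membership queries, where the degree of the polynomial is independent of $c$? Our algorithm enumerates $K$-tuples of counterexamples, and $K$ grows faster than linearly in $c$.
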